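\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\newcommand{\Ah}{\widehat{\mathrm{A}}}
\newcommand{\Bh}{\widehat{\mathrm{B}}}
\newcommand{\That}{\widehat{\mathrm{T}}}
\newcommand{\Ph}{\widehat{\mathrm{P}}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\uh}{\widehat{u}}
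\newcommand{\thh}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Average Marginal Effects in Partially Linear Instrumental Regressions: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girard and Lapenta (2026) proved that a one-step kernel estimator of the average marginal effect in a partially linear instrumental regression is asymptotically linear and normal. We give a short proof of their theorem. It evaluates the normal equation of the estimator twice, first at the estimation error and then at a fixed function, and applies the Cauchy--Schwarz inequality. No spectral theory is needed. The argument holds unchanged for weighted samples, so it also establishes the validity of their Bayesian bootstrap test. It lowers the required source exponent from two to one and does not use completeness.
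\end{abstract}

\section{Introduction}

This paper concerns the instrumental variables (IV) regression
\begin{equation}\label{eq:model}
Y=h_0(Z)+X^T\beta_0+\eps,\qquad \E\{\eps\,|\,X,W\}=0 .
\end{equation}
The scalar treatment $Z$ may be endogenous and enters through an unknown function $h_0$, the controls $X\in\R^p$ enter linearly, and $W$ is a scalar instrument. The target is the average marginal effect (AME)
\[
\theta_0:=\E\{h_0'(Z)\}.
\]
\citet{GL}, henceforth GL, estimate $h_0$ by one penalized regression in a Reproducing Kernel Hilbert Space (RKHS), and average the derivative of the fit over the sample. Their main theorem (Proposition~3.1) gives the influence function and the normal limit of this estimator. Their Proposition~4.1 justifies a bootstrap test. We reprove both results, under the same numbers.

GL start from the Tikhonov formula for the estimator of $h_0$ and split its error into five terms. They control these terms through compactness and six spectral bounds on regularized inverses. They also use Mercer expansions and a first-order expansion of the estimated projection that removes $X$. The bootstrap requires further decompositions.

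Our proof never solves for the estimator. It uses the normal equation, which holds in every direction of the RKHS. In the direction of the estimation error, this equation shows that the fitted moments have an error of order $n^{-1/2}$ and that the estimator of $h_0$ is consistent. In a fixed direction, it then gives the influence function. Each step is a single display, see \eqref{eq:first} and \eqref{eq:second}. The only probabilistic input to these steps is the variance of a sample mean in a Hilbert space. Apart from central limit theorems, the rest of the proof calls on one textbook fact about classes with small bracketing entropy, which GL also use. For the usual kernels, that fact can be dispensed with too.

\paragraph{Related literature.}
The estimator and the two limit theorems are due to GL, and theirs is the only earlier proof that we know of. Their criterion follows \citet{BLL}; see also \citet{Zhang}. Their decomposition comes from \citet{BF25}, and the bounds on its terms from \citet{BFLV}. \citet{BF17} study functionals of Tikhonov estimators by spectral methods for a range of source exponents.

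The devices that we use are all known. Our first step is the classical variational estimate for Tikhonov regularization under a source condition, as in \citet{EKN}. Our second step perturbs the criterion along the representer of the functional, as in \citet{Shen} and \citet{AC03,AC07}. \citet{Bennett22,Bennett23} combine a rate in a weak norm with consistency in a strong norm to analyze debiased estimators. The linear part is projected out as in \citet{FJV} and GL. Treating an empirical operator as a mean of Hilbert--Schmidt operators is standard, see \citet{SZ}, and so is validating a weighted bootstrap by carrying the weights through the original proof, see \citet{MK} and \citet{CP}. Our contribution is to show that these devices alone give the theorem of GL. They suffice because the criterion is exactly quadratic and its operator is estimated in norm at the rate $n^{-1/2}$.

\paragraph{Organization of the paper.}
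Section~\ref{sec:est} recalls the estimator and states its normal equation. Section~\ref{sec:asy} states the main result, Section~\ref{sec:boot} treats the bootstrap, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{The estimator}\label{sec:est}

\subsection{Estimation setup}

Let $\cZ$ be the support of $Z$. Let $\cH$ be an RKHS of real differentiable functions on $\cZ$ that contains $h_0$. Its kernel $K$ satisfies $h(z)=\ip{h}{K(\cdot,z)}_\cH$ for all $h\in\cH$. Fix a probability measure $\mu$ on $\R^{p+1}$ with a symmetric characteristic function, and set
\[
e:=\exp(\mathbf{i}\,(X^T,W)\,\cdot\,)\in L^2_\mu,\qquad\text{so that }\|e\|_\mu=1 .
\]
We regard $L^2_\mu$ as a real Hilbert space with $\ip{\phi_1}{\phi_2}_\mu:=\operatorname{Re}\int\phi_1\overline{\phi_2}\,d\mu$. This agrees with the inner product of GL on all the functions in our statements. Indeed, these satisfy $\phi(-t)=\overline{\phi(t)}$ and $\mu$ is symmetric, so the integral is real.

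Write $\E_n$ for the mean over a sample of size $n$. For a penalty $\lambda>0$, the estimators of GL are
\begin{equation}\label{eq:program}
(\widehat\beta,\hh)\in\argmin_{\beta\in\R^p,\,h\in\cH}
\big\|\E_n\{[Y-X^T\beta-h(Z)]\,e\}\big\|_\mu^2+\lambda\|h\|_\cH^2,
\qquad
\thh:=\E_n\{\hh'(Z)\}.
\end{equation}

\subsection{Normal equation of the estimator}

Define the bounded operators $\Ah:\cH\to L^2_\mu$ and $\Bh:\R^p\to L^2_\mu$, and the noise $\uh\in L^2_\mu$, by
\[
\Ah h:=\E_n\{h(Z)e\},\qquad \Bh\beta:=\E_n\{X^T\beta\,e\},\qquad \uh:=\E_n\{\eps e\}.
\]
Let $\Ph$ be the orthogonal projection onto the range $\cR(\Bh)$, and let $\That:=(\I-\Ph)\Ah$.

\begin{proposition}\label{prop:normal}
The program \eqref{eq:program} has a solution, and $\hh$ is unique. The error $\Delta:=\hh-h_0$ satisfies
\begin{equation}\label{eq:normal}
\ip{\That\Delta-\uh}{\That f}_\mu+\lambda\ip{h_0+\Delta}{f}_\cH=0\qquad\text{for all }f\in\cH .
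\end{equation}
\end{proposition}

\section{Asymptotic Analysis}\label{sec:asy}

Let $\A$, $\B$, $\Pj$ and $\T=(\I-\Pj)\A$ be defined as above, with $\E$ in place of $\E_n$. Each of the following assumptions is implied by the assumption of GL with the same number.

\begin{assumption}\label{as:data}
(i) The observations $(Y_i,Z_i,X_i,W_i)$ are i.i.d.\ and satisfy \eqref{eq:model}, with $\E Y^2+\E\|X\|^2<\infty$; (ii) $\cZ$ is compact, and $Z$ has a density $f_Z$ that is continuously differentiable on $\cZ$.
\end{assumption}

\begin{assumption}\label{as:rkhs}
The functions in $\cH$ are differentiable, $K$ is continuous, and $h_0\in\cH$.
\end{assumption}

Under these assumptions $K$ is bounded and $\cH$ is separable. Hence $\A$, $\B$ and $\T$ are bounded operators, $h_0$ is a bounded function, and $\E\eps^2<\infty$.

\begin{assumption}\label{as:B}
$\B$ is injective.
\end{assumption}

GL also require $\A$ to be injective and $\cR(\A)\cap\cR(\B)=\{0\}$. We use neither condition. In the next assumption, $N_{[\,]}(\delta,\cG)$ is the number of brackets of $L^2$ size $\delta$, with square-integrable endpoints, needed to cover $\cG$ under the law of $Z$.

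\begin{assumption}\label{as:high}
(i) $\sup_{\cZ}|\hh'-h_0'|=o_P(1)$; (ii) with probability tending to one, $\hh'$ lies in a fixed class $\cG$ such that $\log N_{[\,]}(\delta,\cG)\le C\delta^{-v}$ for some $C$ and some $v\in(0,2)$; (iii) $f_Z\,(\hh-h_0)$ vanishes at the boundary of $\cZ$.
\end{assumption}

This is the high-level condition of GL, who write the boundary values in (iii) as limits at $\pm\infty$. Appendix~\ref{app:low} gives a primitive substitute.

The functional $h\mapsto\int_\cZ hf_Z'$ is bounded on $\cH$, so there is a $g\in\cH$ with
\begin{equation}\label{eq:g}
\ip{h}{g}_\cH=\int_\cZ h(z)f_Z'(z)\,dz\qquad\text{for all }h\in\cH .
\end{equation}
Taking $h=K(\cdot,x)$ gives $g(x)=\int_\cZ K(x,z)f_Z'(z)\,dz$, so $g$ is the function that GL denote by the same letter. Their condition $f_Z'\in\cH$ is not needed.

\begin{assumption}\label{as:source}
$h_0\in\cR(\T^*)$ and $g\in\cR(\T^*)$.
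\end{assumption}

GL place both functions in $\cR((\T^*\T)^{\gamma/2})$ for some $\gamma\ge2$, and this space is contained in $\cR(\T^*\T)\subset\cR(\T^*)$. Assumption~\ref{as:source} corresponds to $\gamma=1$. See \citet{ST} for the role of such range conditions in $\sqrt n$-estimation.

The null space of $\T^*$ is $\cR(\T)^\perp$. Therefore the closure of $\cR(\T)$ contains exactly one solution of
\[
\T^*q=g ,
\]
and $q$ denotes this solution from now on.

\begin{proposition}\label{prop:main}
Suppose that Assumptions~\ref{as:data}--\ref{as:source} hold, $n\lambda\to\infty$ and $n\lambda^2\to0$. Define
\[
\psi:=h_0'(Z)-\eps\,\ip{e}{q}_\mu,\qquad \sigma^2:=\Var\psi .
\]
Then $\sigma^2<\infty$, and:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n(\thh-\theta_0)=\sqrt n(\E_n-\E)\psi+o_P(1)$.
\item $\sqrt n(\thh-\theta_0)\leadsto\mathcal N(0,\sigma^2)$.
\item If $g=\T^*\T f_0$ for some $f_0\in\cH$, as in GL, then $q=\T f_0$ and $\psi$ is their influence function. That is, with $s:=\E\{Ye\}$,
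\[
\psi=h_0'(Z)-[Y-h_0(Z)]\ip{(\I-\Pj)e}{\T f_0}_\mu
+[X^T(\B^*\B)^{-1}\B^*(s-\A h_0)]\ip{e}{\T f_0}_\mu .
\]
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:main} thus contains Proposition~3.1 of GL. Its proof, in Appendix~\ref{app:main}, also covers two extensions that GL mention without proof. First, $\T$ may have a null space. In that case Assumption~\ref{as:source} requires $h_0$ to be the solution orthogonal to it. Second, our inequalities hold sample by sample, so $\lambda$ may depend on the data provided that $n\lambda\to\infty$ and $n\lambda^2\to0$ in probability. We do not claim that cross-validation satisfies these two conditions.

\section{Bootstrap test for \texorpdfstring{$\theta_0$}{theta0}}\label{sec:boot}

Given weights $\xi_1,\dots,\xi_n$ with mean $\bar\xi$, let $\E_n^\xi V:=\E_n\{\xi V\}/\bar\xi$. The Bayesian bootstrap estimators $\hh_b$ and $\thh_b$ are given by \eqref{eq:program} with $\E_n^\xi$ in place of both occurrences of $\E_n$. They are set to zero if $\bar\xi=0$.

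Let $\Pr_\xi$ denote probability given the data. For $\alpha\in(0,1)$, let $\widehat c_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sqrt n|\thh_b-\thh|$ under $\Pr_\xi$. The test of GL rejects the hypothesis $\theta_0=\vartheta$ when $\sqrt n|\thh-\vartheta|>\widehat c_{1-\alpha}$. The symbols $\Pr$, $o_P$ and $O_P$ refer to the joint law of the data and the weights.

\begin{assumption}\label{as:weights}
The $\xi_i$ are i.i.d.\ with mean one and variance one, and are independent of the data.
\end{assumption}

\begin{assumption}\label{as:highb}
Assumption~\ref{as:high} holds with $\hh_b$ in place of $\hh$.
\end{assumption}

\begin{proposition}\label{prop:boot}
Under the conditions of Proposition~\ref{prop:main} and Assumptions~\ref{as:weights} and~\ref{as:highb}:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n(\thh_b-\thh)=\sqrt n\,\E_n\{(\xi/\bar\xi-1)\psi\}+o_P(1)$.
\item If $\theta_0=\vartheta$ and $\sigma>0$, then $\Pr(\sqrt n|\thh-\vartheta|>\widehat c_{1-\alpha})\to\alpha$.
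\item If $\theta_0\ne\vartheta$, then $\Pr(\sqrt n|\thh-\vartheta|>\widehat c_{1-\alpha})\to1$.
\end{enumerate}
\end{proposition}

The condition $\sigma>0$ in (ii) is implicit in GL, whose proof uses the continuity of the limit distribution. It cannot be omitted. Replacing $Y$ by $0$ preserves all the other assumptions, with $h_0=0$ and $\beta_0=0$. Then $\thh=\thh_b=0$, and the true hypothesis is never rejected.

\section{Conclusion}\label{sec:conc}

The limit theory of the one-step AME estimator and of its bootstrap follows from two evaluations of one normal equation. The particular form of the AME enters only at the end, in Lemma~\ref{lem:deriv}. The expansion \eqref{eq:linear} holds for every linear functional of $h_0$ whose representer lies in $\cR(\T^*)$.

\section*{Appendix}

Appendix~\ref{app:main} proves the three propositions, and Appendix~\ref{app:aux} proves the two lemmas that they use. Appendix~\ref{app:low}, which the proofs do not need, treats primitive conditions.

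We handle the sample and the bootstrap together. Throughout, $\Eh$ stands for $\E_n^\xi$, where either all $\xi_i=1$, so that $\Eh=\E_n$, or the weights satisfy Assumption~\ref{as:weights}. The objects $\hh,\thh,\Delta,\uh,\Ah,\Bh,\Ph,\That$ are built from $\Eh$, and in the second case Assumption~\ref{as:high} is read as Assumption~\ref{as:highb}. Since $\bar\xi\to1$ in probability, we may ignore the event $\bar\xi=0$. When $\E$ is applied to a random function such as $\Delta'$, that function is held fixed.

\appendix

\section{Proofs of the main results}\label{app:main}

\noindent\textbf{Proof of Proposition~\ref{prop:normal}.}
By \eqref{eq:model}, the sample moment in \eqref{eq:program} equals $\uh-\Ah(h-h_0)-\Bh(\beta-\beta_0)$. Minimizing its norm over $\beta$ amounts to applying $\I-\Ph$, and leaves the criterion
\[
\|(\I-\Ph)\uh-\That(h-h_0)\|_\mu^2+\lambda\|h\|_\cH^2 .
\]
This quadratic is continuous and strongly convex, so it has a unique minimizer $\hh$. Its derivative at $\hh$ vanishes in every direction $f$. Since $\Ph\uh$ is orthogonal to $\That f$, this is \eqref{eq:normal}.
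\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:main}.}
By assumption $\lambda=o(n^{-1/2})$. By Lemma~\ref{lem:rates}, $\|\uh\|_\mu$ and $\|\That-\T\|_{op}$ are $O_P(n^{-1/2})$.

\medskip
\noindent\emph{Step 1: the normal equation at $f=\Delta$.}
Write $h_0=\T^*w$ and let $N:=(\|\That\Delta\|_\mu^2+\lambda\|\Delta\|_\cH^2)^{1/2}$. Since $\ip{h_0}{\Delta}_\cH=\ip{w}{\T\Delta}_\mu$, Equation~\eqref{eq:normal} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:first}
\begin{split}
N^2&=\ip{\uh-\lambda w}{\That\Delta}_\mu+\lambda\ip{w}{(\That-\T)\Delta}_\mu\\
&\le N\Big(\|\uh\|_\mu+\lambda\|w\|_\mu+\sqrt\lambda\,\|w\|_\mu\|\That-\T\|_{op}\Big).
\end{split}
\end{equation}
Thus $N=O_P(n^{-1/2})$. As $n\lambda\to\infty$, it follows that
\begin{equation}\label{eq:rates}
\|\That\Delta-\uh\|_\mu=O_P(n^{-1/2}),\qquad \|\Delta\|_\cH\le N/\sqrt\lambda=o_P(1).
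\end{equation}

\noindent\emph{Step 2: the normal equation at a fixed $f$.}
Let $\rho:=\T\Delta-\uh=(\That\Delta-\uh)-(\That-\T)\Delta$. Rearranging \eqref{eq:normal} gives
\begin{equation}\label{eq:second}
\ip{\rho}{\T f}_\mu=-\lambda\ip{h_0+\Delta}{f}_\cH
-\ip{\That\Delta-\uh}{(\That-\T)f}_\mu
-\ip{(\That-\T)\Delta}{\T f}_\mu .
\end{equation}
By \eqref{eq:rates}, the three terms on the right are $O_P(\lambda)$, $O_P(n^{-1})$ and $o_P(n^{-1/2})$. Hence $\sqrt n\ip{\rho}{\T f}_\mu=o_P(1)$ for every fixed $f\in\cH$.

We deduce that $\sqrt n\ip{\rho}{q}_\mu=o_P(1)$. Under the assumptions of GL, it suffices to take $f=f_0$. In general, for each $f$,
\[
\sqrt n\,|\ip{\rho}{q}_\mu|\le o_P(1)+\sqrt n\|\rho\|_\mu\,\|q-\T f\|_\mu ,
\]
where $\sqrt n\|\rho\|_\mu=O_P(1)$ by \eqref{eq:rates}, and $\|q-\T f\|_\mu$ can be made arbitrarily small. Since $g=\T^*q$, we have shown that
\begin{equation}\label{eq:linear}
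\ip{\Delta}{g}_\cH=\ip{\T\Delta}{q}_\mu=\ip{\uh}{q}_\mu+o_P(n^{-1/2}).
\end{equation}

\noindent\emph{Step 3: the AME.}
Lemma~\ref{lem:deriv} gives $\Eh\Delta'(Z)=-\ip{\Delta}{g}_\cH+o_P(n^{-1/2})$. Also, $\ip{\uh}{q}_\mu=\Eh\{\eps\ip{e}{q}_\mu\}$. Therefore \eqref{eq:linear} yields
\begin{equation}\label{eq:expansion}
\thh=\Eh h_0'(Z)+\Eh\Delta'(Z)=\Eh\psi+o_P(n^{-1/2}).
\end{equation}
The variable $\ip{e}{q}_\mu$ is a bounded function of $(X,W)$, and $\E h_0'(Z)^2<\infty$ by Lemma~\ref{lem:deriv}. So $\E\psi^2<\infty$, and $\E\psi=\theta_0$ by \eqref{eq:model}. Taking $\Eh=\E_n$ in \eqref{eq:expansion} proves (i), and the central limit theorem gives (ii).

For (iii), note that $\T f_0$ lies in $\cR(\T)$ and solves $\T^*q=g$, so $q=\T f_0$. The projection $\I-\Pj$ is self-adjoint and fixes $\T f_0$, so both inner products in (iii) equal $\ip{e}{q}_\mu$. Finally, $s-\A h_0=\B\beta_0$, so the last bracket equals $X^T\beta_0$. The formula in (iii) thus reduces to $h_0'(Z)-\eps\ip{e}{q}_\mu$.
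\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:boot}.}
In this proof $\thh$ is the unweighted estimator. The two cases of \eqref{eq:expansion} read $\thh_b=\E_n^\xi\psi+o_P(n^{-1/2})$ and $\thh=\E_n\psi+o_P(n^{-1/2})$. Subtracting them gives (i).

The numbers $\xi_i/\bar\xi-1$ sum to zero, so we may replace $\psi$ by $\psi-\theta_0$ in (i). Since $\sqrt n\,\E_n\{\xi(\psi-\theta_0)\}=O_P(1)$ and $\bar\xi\to1$, we obtain
\[
\sqrt n(\thh_b-\thh)=\sqrt n\,\E_n\{(\xi-1)(\psi-\theta_0)\}+R_n,\qquad R_n=o_P(1).
\]
We use the conditional multiplier central limit theorem \citep[Lemma~2.9.5]{VW}: if $(U_i)$ and $(\zeta_i)$ are independent sequences of centered i.i.d.\ variables with variances $\sigma^2<\infty$ and $1$, then $n^{-1/2}\sum_{i\le n}\zeta_iU_i\leadsto\mathcal N(0,\sigma^2)$ conditionally on almost every sequence $(U_i)$. This applies to the leading term. For each $\eta>0$, the variable $\Pr_\xi(|R_n|>\eta)$ has mean $\Pr(|R_n|>\eta)\to0$, so it is $o_P(1)$. Hence, with $G$ standard normal,
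\[
{\Pr}_\xi\big(\sqrt n|\thh_b-\thh|\le x\big)\to\Pr(\sigma|G|\le x)\quad\text{in probability, for every }x>0 .
\]
It follows that $\widehat c_{1-\alpha}\to\sigma z_{1-\alpha/2}$ in probability, also when $\sigma=0$, where $z_{1-\alpha/2}$ is the standard normal quantile. Part (ii) now follows from Proposition~\ref{prop:main}(ii) and Slutsky's lemma. Part (iii) holds because $\sqrt n|\thh-\vartheta|\to\infty$ in probability when $\theta_0\ne\vartheta$.
\hfill$\blacksquare$

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:rates}
Under Assumptions~\ref{as:data}--\ref{as:B}, $\|\uh\|_\mu$ and $\|\That-\T\|_{op}$ are $O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $V$ be a function of one observation with values in a separable Hilbert space and $\E\|V\|^2<\infty$. Independent centered terms are orthogonal, so
\[
\E\big\|\E_n\{\xi(V-\E V)\}\big\|^2=n^{-1}\,\E\xi^2\;\E\|V-\E V\|^2 .
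\]
Since $(\Eh-\E)V=\E_n\{\xi(V-\E V)\}/\bar\xi$, Markov's inequality gives
\begin{equation}\label{eq:mean}
\|(\Eh-\E)V\|=O_P(n^{-1/2}).
\end{equation}
Apply this to $V=\eps e$, which has mean zero, to bound $\uh$. Apply it next to the rank-one operators $h\mapsto h(Z)e$ and $\beta\mapsto X^T\beta\,e$, whose Hilbert--Schmidt norms are $K(Z,Z)^{1/2}$ and $\|X\|$. The Hilbert--Schmidt norm dominates the operator norm, so $\|\Ah-\A\|_{op}$ and $\|\Bh-\B\|_{op}$ are $O_P(n^{-1/2})$.

The $p\times p$ matrix $\B^*\B$ is invertible. Hence the map $M\mapsto M(M^*M)^{-1}M^*$, which sends an injective operator $M:\R^p\to L^2_\mu$ to the projection onto its range, is defined and Lipschitz near $\B$. Thus $\|\Ph-\Pj\|_{op}=O_P(n^{-1/2})$. We conclude with $\|\That-\T\|_{op}\le\|\Ah-\A\|_{op}+\|\Ph-\Pj\|_{op}\|\A\|_{op}$.
\end{proof}

The next lemma is the reduction with which GL also begin, extended to weighted means.

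\begin{lemma}\label{lem:deriv}
Under Assumptions~\ref{as:data}, \ref{as:rkhs} and~\ref{as:high}, $\E h_0'(Z)^2<\infty$ and
\[
\Eh\Delta'(Z)=-\ip{\Delta}{g}_\cH+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
With probability tending to one, $\hh'\in\cG$ and $\sup_\cZ|\Delta'|\le1$. The members of $\cG$ are square integrable, hence so is $h_0'$. On the same event, $f_Z\Delta$ has a bounded derivative and vanishes at the boundary of $\cZ$. Integration by parts\footnote{If $\cZ$ is not an interval, integrate $(f_Z\Delta)'$ over each component of its interior. The boundary contributes nothing, because $(f_Z\Delta)'=0$ at each of its non-isolated points.} and \eqref{eq:g} then give
\begin{equation}\label{eq:parts}
\E\Delta'(Z)=-\int_\cZ\Delta f_Z'=-\ip{\Delta}{g}_\cH .
\end{equation}
It remains to show that $(\Eh-\E)\Delta'(Z)=o_P(n^{-1/2})$. We have
\[
\bar\xi\,(\Eh-\E)\Delta'(Z)=(\E_n-\E)\{\xi\Delta'(Z)\}-(\bar\xi-1)\,\E\Delta'(Z),
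\]
and the last term is $O_P(n^{-1/2})\,o_P(1)$.

For the first term we use the following fact \citep[Theorem~19.5 and Lemma~19.24]{vdV}. Let $\mathcal F$ be a class of measurable functions with $\int_0^1\sqrt{\log N_{[\,]}(\delta,\mathcal F)}\,d\delta<\infty$. If random functions $\widehat\varphi$ lie in $\mathcal F$ with probability tending to one, and $\E(\widehat\varphi-\varphi_0)^2=o_P(1)$ for a square-integrable $\varphi_0$, then $(\E_n-\E)(\widehat\varphi-\varphi_0)=o_P(n^{-1/2})$.

Apply it to the pairs $(\xi_i,Z_i)$, with $\mathcal F=\{\xi\varphi(Z):\varphi\in\cG\}$, $\widehat\varphi=\xi\hh'(Z)$ and $\varphi_0=\xi h_0'(Z)$. A bracket $[l,r]$ for $\cG$ gives the bracket $[\xi_+l-\xi_-r,\ \xi_+r-\xi_-l]$ for $\mathcal F$, of width $|\xi|(r-l)$. Its size is $(\E\xi^2)^{1/2}$ times that of $[l,r]$, so the entropy integral is finite because $v<2$. Finally, $\E(\widehat\varphi-\varphi_0)^2\le\E\xi^2\,\sup_\cZ|\Delta'|^2=o_P(1)$.
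\end{proof}

\section{Low level conditions}\label{app:low}

Under the conditions of the next lemma, the proof needs no empirical process theory. The condition on $\cH$ holds for the Gaussian kernel and for the Sobolev spaces of order at least two on $[0,1]$.

\begin{lemma}
Suppose that every $h\in\cH$ has a bounded derivative on $\cZ$, and that $f_Z$ vanishes at the boundary of $\cZ$. Then Propositions~\ref{prop:main} and~\ref{prop:boot} hold without Assumptions~\ref{as:high} and~\ref{as:highb}.
\end{lemma}

\begin{proof}
These assumptions enter only through Lemma~\ref{lem:deriv}, so it suffices to recover its conclusion. Clearly $h_0'$ is square integrable and \eqref{eq:parts} holds.

The functional $h\mapsto h'(z)$ is a pointwise limit of difference quotients, which are bounded functionals on $\cH$. By the uniform boundedness principle, $h'(z)=\ip{h}{D_z}_\cH$ for some $D_z\in\cH$. By the same principle, $\sup_z\|D_z\|_\cH<\infty$. The map $z\mapsto D_z$ is weakly measurable, hence measurable because $\cH$ is separable. Now \eqref{eq:rates} and \eqref{eq:mean} give
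\[
|(\Eh-\E)\Delta'(Z)|\le\|\Delta\|_\cH\,\|(\Eh-\E)D_Z\|_\cH=o_P(n^{-1/2}).\qedhere
\]
\end{proof}

\end{document}
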